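# A SHORT PROOF OF THE EXISTENCE OF ROBUST STATIONARY POINTS OF A CONTINUOUS FUNCTION ON THE UNIT SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang proved that every continuous function $f$ from the unit simplex $S^{n-1}$ into $R^n$ has a robust stationary point. We deduce this theorem directly from Sperner's lemma. A point $x$ receives a label $i$ that maximizes $\theta^{r_i}x_i$, where $r_i$ counts the components of $f(x)$ below $f_i(x)$. Any point at which all labels accumulate is then $\theta$-robust. No correspondence, auxiliary polytope or fixed point theorem is used. The same labels give a finite algorithm which, from any interior starting point, finds an approximate solution in the sense of a small perturbation of $f$. An example shows that, for merely continuous $f$, limits of approximate solutions need not be robust when $\theta$ and the mesh size vanish together.

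**Keywords:** Robust stationary point, proper equilibrium, Sperner's lemma, integer labelling, simplicial algorithm.

## 1 Introduction

Let $n\ge2$ and $N=\{1,\dots,n\}$, and let $f$ be a continuous function from

$$S^{n-1}=\Big\{x\in R^n_+ \;\Big|\; \sum_{i\in N}x_i=1\Big\}$$

into $R^n$. A point $x^*\in S^{n-1}$ is *stationary* if $(x^*-x)^Tf(x^*)\ge0$ for all $x\in S^{n-1}$. Yang [14] introduced robust stationary points, which refine stationary points as Myerson's proper equilibria [10] refine Nash equilibria. He proved that they always exist [14, Theorem 2.4] and designed an algorithm to approximate them. For extensions to polytopes and to compact convex sets, see van der Laan, Talman and Yang [8, 9].

Two short existence arguments are known. The first, used in [14], is Myerson's. It truncates the simplex, defines a correspondence on the truncated set, and verifies the hypotheses of Kakutani's theorem.

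The second, which is the simplest earlier argument we know, goes back to Kohlberg and Mertens [5]. One forms the polytope spanned by the permutations of the normalized vector $(1,\theta,\dots,\theta^{n-1})$. Brouwer's theorem and the properties of the nearest point projection give a stationary point $x$ of $f$ on this polytope (Hartman and Stampacchia [3]). One writes $x$ as a convex combination of vertices $y$ maximizing $y^Tf(x)$ and applies an exchange argument to each of them. Such polytopes underlie the procedures of Yamamoto [13] and Yang [14], and the exchange argument appears recently in Ganzfried [2, Section 4]. For games, Filos-Ratsikas, Hansen, Høgh and Hollender [1] give a further route, which encodes Myerson's correspondence in a Brouwer function by means of convex programs.

In this paper we go straight from Sperner's lemma [12] to the theorem. The elementary route to either earlier argument begins by deriving Brouwer's theorem from that lemma, through a labelling and a passage to the limit (Knaster, Kuratowski and Mazurkiewicz [4]). We show that, with a different labelling, this first step already produces a $\theta$-robust stationary point. The correspondence, the polytope and all the convexity arguments can therefore be dropped. What remains to be checked is two inequalities about a largest one of $n$ numbers.

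Powers of $\theta$ indexed by rank are Myerson's device; he uses them to show that his correspondence has nonempty values. Computing with integer labels goes back to Scarf [11]. Our contribution is the use of these powers as a labelling rule, which we have not found in the literature.

Section 2 contains the whole existence proof. The later sections concern computation and are not needed for it. Section 3 describes a grid, and Section 4 runs a standard path-following method on it. Section 5 gives two examples, the second of which contradicts the convergence statement in [14, Corollary 4.4]. All references to [14] are to the 1993 discussion paper.

## 2 The existence of a robust stationary point

We begin with Yang's definitions and the one classical result that we use.

**Definition 2.1** *Let $\theta>0$. A point $x\in S^{n-1}$ is a $\theta$-robust stationary point of $f$ if all its coordinates are positive and, for all $k,l\in N$,*

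$$f_k(x)<f_l(x)\quad\Longrightarrow\quad x_k\le\theta x_l .$$

**Definition 2.2** *A robust stationary point of $f$ is a limit of $\theta_t$-robust stationary points of $f$, for some sequence of positive numbers $\theta_t\to0$.*

**Lemma 2.3** (Sperner [12]) *Let the vertices of a finite triangulation of $S^{n-1}$ be labelled by elements of $N$, in such a way that a vertex $y$ has label $l$ only if $y_l>0$. Then some simplex carries all $n$ labels.*

**Theorem 2.4** *Every continuous function $f:S^{n-1}\to R^n$ has a $\theta$-robust stationary point for each $\theta\in(0,1)$, and has a robust stationary point.*

Proof: Fix $\theta\in(0,1)$. For $y\in S^{n-1}$ let $r_i(y)\in\{0,\dots,n-1\}$ be the number of indices $j$ with $f_j(y)<f_i(y)$. Label $y$ by

$$\text{the least index } l \text{ that maximizes }\ \theta^{\,r_l(y)}\,y_l. \tag{2.1}$$

A point $y$ with label $l$ satisfies

$$y_l\ge\theta^{n-1}/n, \tag{2.2}$$

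$$y_k\le\theta y_l\quad\text{whenever } f_k(y)<f_l(y). \tag{2.3}$$

Indeed, some coordinate of $y$ is at least $1/n$, so the maximum in (2.1) is at least $\theta^{n-1}/n$. This gives (2.2). If $f_k(y)<f_l(y)$, then $r_k(y)<r_l(y)$, so $y_k\le\theta^{\,r_l(y)-r_k(y)}y_l\le\theta y_l$. This gives (2.3).

By (2.2), Sperner's lemma applies to every triangulation. Let the mesh size tend to zero. By compactness, a subsequence of the completely labelled simplices shrinks to a point $x$. Thus for each $l\in N$ there are points $y$ with label $l$ converging to $x$. By (2.2), $x_l>0$. If $f_k(x)<f_l(x)$, then by continuity these points eventually satisfy $f_k(y)<f_l(y)$, and (2.3) gives $x_k\le\theta x_l$ in the limit. So $x$ is a $\theta$-robust stationary point.

Choose such a point for each of $\theta=1/2,1/3,\dots$. The resulting sequence has a cluster point, which is a robust stationary point by definition. □

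We remark that a robust stationary point $x^*$ is stationary. For $f_k(x^*)<f_l(x^*)$ forces $x_k^*=0$, so $x^*$ is supported on the largest components of $f(x^*)$. If $f(x)=g(x)-x$ for a continuous $g:S^{n-1}\to S^{n-1}$, the choice $x=g(x^*)$ in the stationarity inequality gives $g(x^*)=x^*$. Theorem 2.4 thus contains Brouwer's theorem, so a tool such as Lemma 2.3 is to be expected in any proof.

## 3 A grid on the unit simplex

Because of (2.2), no special subdivision is needed near the boundary, and the usual triangulation of a cube (see Kuhn [6]) will serve. We write $e(i)$ for the $i$-th unit vector and $\|\cdot\|$ for the maximum norm.

Fix a positive integer $d$ and a starting point $v\in S^{n-1}$ with $m=\min_i v_i>0$. A *grid point* is a vector $a\in\{0,1,\dots,d\}^n$ with at least one zero coordinate. It represents the point $x(a)\in S^{n-1}$ given by

$$x_i(a)=\frac{v_i(d-a_i)}{\sum_{j\in N}v_j(d-a_j)},\qquad i\in N.$$

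Thus $x(0)=v$, and $x_i(a)=0$ when $a_i=d$. The denominator is at least $dm$. When each coordinate of $a$ changes by at most one, so do the numerator and the denominator. Hence for grid points $a,a'$,

$$\|a-a'\|\le1\quad\Longrightarrow\quad\|x(a)-x(a')\|\le h:=\frac{2}{dm}. \tag{3.1}$$

**Definition 3.1** *Let $T$ be a proper subset of $N$ with $t\ge0$ elements. A $T$-simplex is a set of grid points $a^0,\dots,a^t$, all vanishing outside $T$, such that $a^s=a^{s-1}+e(\pi_s)$ for $s=1,\dots,t$, where $(\pi_1,\dots,\pi_t)$ is an ordering of $T$. For $t\ge1$, its facets are obtained by deleting one point.*

The only $\emptyset$-simplex is $\{0\}$, and a $T$-simplex determines $T$.

**Lemma 3.2** *A facet $\tau$ of a $T$-simplex satisfies exactly one of the following:*

*(i) $\tau$ is a facet of exactly two $T$-simplices;*

*(ii) $a_i=d$ throughout $\tau$, for some $i\in T$;*

*(iii) $\tau$ is a $(T\setminus\{i\})$-simplex, for some $i\in T$.*

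*For $i\in T$, every $(T\setminus\{i\})$-simplex is a facet of exactly one $T$-simplex.*

Proof: If $a^s$ with $0<s<t$ was deleted, the gap can be filled in exactly two ways, by taking the steps $e(\pi_s)$ and $e(\pi_{s+1})$ in either order. No coordinate in $T$ is then constant on $\tau$, so only (i) holds.

Otherwise $\tau$ is a chain using all directions in $T$ except one, say $i$, and $a_i$ is constant on it. Such a chain can be completed only by adding $e(i)$ to its last point or by subtracting $e(i)$ from its first. The former is impossible exactly when $a_i=d$. The latter is impossible exactly when $a_i=0$, that is, when the chain is a $(T\setminus\{i\})$-simplex. Both assertions follow. □

## 4 The algorithm

Fix $\theta\in(0,1)$ and give each grid point $a$ the label (2.1) of $x(a)$. We apply the variable dimension method of van der Laan and Talman [7], and include its justification for completeness.

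Call a $T$-simplex a *node* if it carries every label in $T$. Call a facet of a $T$-simplex a *$T$-door* if its set of labels is $T$. By (2.2), a $T$-door cannot be of type (ii) in Lemma 3.2. A $T$-door of type (i) joins the two $T$-simplices containing it. A $T$-door of type (iii) is itself a node, and we join it to the unique $T$-simplex containing it. This defines a finite graph on the nodes.

The algorithm starts at the node $\{0\}$, which represents $v$, and walks along this graph without turning back. Each move requires at most one new evaluation of $f$.

**Lemma 4.1** *The walk is uniquely determined, and after finitely many moves it ends at a node carrying all $n$ labels.*

Proof: Let the $T$-simplex $\sigma$ be a node. It has $|T|+1$ points. If its set of labels is $T$, then exactly one label occurs twice. Two of its facets are then $T$-doors and $\sigma$ is not itself a door, so it has degree two.

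Otherwise its set of labels is $T\cup\{j\}$ with $j\notin T$. Then exactly one facet is a $T$-door, unless $T=\emptyset$. Also, $\sigma$ is itself a $(T\cup\{j\})$-door, unless $T\cup\{j\}=N$. As $n\ge2$, the two exceptions cannot occur together.

So $\{0\}$ and the completely labelled nodes have degree one, and all other nodes have degree two. The component of $\{0\}$ is therefore a path whose other end is completely labelled. □

The algorithm thus delivers points $y^1,\dots,y^n\in S^{n-1}$, where $y^l$ has label $l$, and by (3.1) they lie within distance $h$ of each other. This is all that Section 2 required of Sperner's lemma, so even that citation can be dispensed with. In particular, for fixed $\theta$ and $d\to\infty$, every cluster point of the outputs is a $\theta$-robust stationary point of $f$. For a single run we have the following estimate.

**Proposition 4.2** *Suppose $d\ge6n/(m\theta^n)$. Put $x=y^1$ and $\eta=\max_l\|f(y^l)-f(x)\|$. Then $x$ is a $2\theta$-robust stationary point of $f+b$ for some constant vector $b$ with $\|b\|\le2(n-1)\eta$.*

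Proof: Put $\delta=\theta^{n-1}/n$, so that $h\le\theta\delta/3$. By (2.2), $x_l\ge\delta-h\ge2\delta/3$ for every $l$. Hence $x_l>0$ and $2h\le\theta x_l$. If $f_k(x)+2\eta<f_l(x)$, then $f_k(y^l)<f_l(y^l)$, and (2.3) gives

$$x_k\le y^l_k+h\le\theta y^l_l+h\le\theta x_l+2h\le2\theta x_l .$$

Draw an arrow $k\to l$ when $x_k>2\theta x_l$. We have shown that $f_l(x)\le f_k(x)+2\eta$ along each arrow. Let $z_k$ be the largest $f_l(x)$ over all $l$ reachable from $k$, including $k$ itself. A shortest path has at most $n-1$ arrows, so $0\le z_k-f_k(x)\le2(n-1)\eta$. Moreover $k\to l$ implies $z_k\ge z_l$, so $z_k<z_l$ implies $x_k\le2\theta x_l$. Take $b=z-f(x)$. □

The number $\eta$ can be read from the output, and by uniform continuity it tends to zero as $d\to\infty$. So for any $\theta$, repeated doubling of $d$ brings $\|b\|$ below any prescribed positive tolerance in finitely many steps. This is the counterpart of [14, Lemmas 4.2 and 4.3], where the perturbed function is a piecewise linear approximation of $f$. Linear programming steps and a nondegeneracy assumption are not needed. On the other hand, our grid is not refined automatically along the path, and we make no claim about relative speed.

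## 5 Examples

*Example 1.* Consider the excess demand function $f(x)=(1-x_1^2)\,(x_1x_2^2,\,-x_1^2x_2)^T$ on $S^1$, taken from [14]. Both endpoints are stationary. In the interior $f_1>f_2$, so a point has label 1 exactly when $\theta x_1\ge x_2$. The two labels meet only at $(1,\theta)^T/(1+\theta)$. As $\theta\to0$, this point tends to the robust stationary point $(1,0)^T$.

*Example 2.* In Section 2 the mesh size tends to zero first, and $\theta$ afterwards. Corollary 4.4 of [14] takes the two limits together. It asserts that, if $x^k$ are the $2^{-k}$-robust stationary points of the piecewise linear approximation $\bar f$ generated by the algorithm of that paper, then every cluster point of $(x^k)$ is a robust stationary point of $f$. We show that continuity of $f$ does not suffice for this. The existence theorem of [14] is unaffected.

Let $n=3$ and let $V$ be the vertex set of a $P$-triangulation of [14]. It is a countable subset of the relative interior of $S^2$ and accumulates only on the boundary. Choose $c\in(1,2)$ such that the segment $M=\{x\in S^2\mid x_2=cx_3\}$ misses $V$. The function

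$$\varphi(x)=\frac{\operatorname{dist}(x,V)}{\operatorname{dist}(x,V)+\operatorname{dist}(x,M)}\in[0,1]$$

is defined and continuous away from the two endpoints of $M$, where we set $\varphi=0$. Since $x_1x_2$ vanishes at both endpoints,

$$f(x)=\big(-2x_1x_2\varphi(x),\;-x_2,\;-cx_3\big)^T$$

is continuous on $S^2$.

As $\varphi=0$ on $V$, we have $\bar f(x)=(0,-x_2,-cx_3)^T$. Its first component is strictly the largest throughout the interior. The other two agree only on $M$, which contains no vertex and hence meets each edge at most once. It follows that the nondegeneracy assumption of [14] holds, and that the algorithm never stops at a point where all components of $\bar f$ agree. Its outputs satisfy $x^k_2,x^k_3\le2^{-k}x_1^k$, so they converge to $(1,0,0)^T$.

Now let $x$ be a $\theta$-robust stationary point of $f$ with $\theta\le1/2$. If $x_2>cx_3$, then $f_2(x)<f_3(x)$, so $x_2\le\theta x_3<cx_3$, a contradiction. If $x_2<cx_3$, then $f_3(x)<f_2(x)$, so $x_3\le\theta x_2<\theta cx_3<x_3$, again a contradiction. Thus $x\in M$, $\varphi(x)=1$ and

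$$f(x)=-x_2\,(2x_1,\,1,\,1)^T .$$

If $x_1>1/2$, robustness gives $x_1\le\theta x_2<1/2$. If $x_1<1/2$, it gives $x_2+x_3\le2\theta x_1<1/2$. Both are impossible, so $x_1=1/2$. The only robust stationary point of $f$ is therefore

$$\Big(\frac12,\ \frac{c}{2(1+c)},\ \frac1{2(1+c)}\Big)^T,$$

which is not the limit of $(x^k)$.
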